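\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{mdframed}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\floor}[1]{\left\lfloor #1\right\rfloor}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\disc}{\operatorname{disc}}
\newcommand{\Select}{\mathsf{Select}}
\newcommand{\PrivateIP}{\mathsf{PrivateIP}}
\newcommand{\IntervalStep}{\mathsf{IntervalStep}}
\newcommand{\GeneralStep}{\mathsf{GeneralStep}}
\newcommand{\Aggregate}{\mathsf{Aggregate}}
\newcommand{\RealOpt}{\mathsf{RealOpt}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
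\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{Differentially Private Optimization over the Reals:\\ Replacing the Finite Domain by a Semialgebraic Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nissim, Tsfadia and Yan~\cite{NTY25} showed that a quasi-concave objective which is approximated to within $\alpha$ by random subsamples can be optimized privately over a finite domain $\cX^d$, with error $O(d\alpha)$, using $\tilde O(\sqrt d\log^*|\cX|)$ subsamples. Over the reals the task is impossible in general, even for $d=1$~\cite{BNSV15}.

We show that the finite domain can be replaced by a \emph{model}: a known semialgebraic family of functions on $\R^d$, with $p$ real parameters and description size $M$, that contains the objective up to error $\alpha$. No bound is placed on the magnitude or precision of the data, the parameters or the coefficients. We give an $(\eps,\delta)$-differentially private optimizer with error $O(d(p+1)\alpha)$ that uses $\tilde O(\sqrt d\log^* M)$ subsamples. Finite domains correspond to $p=0$. For fixed $d$, the linear dependence on $p$ is optimal: for some models, error below $p\alpha/2$ is unattainable with any number of samples (at $\eps=1/8$ and $\delta=O(1/n^2)$). Without quasi-concavity we obtain the same error from $\tilde O(\poly(p,d)\log M)$ subsamples.

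As applications, we privately find center points and learn halfspaces over $\R^d$ when the data is within $O(1/(p+1))$ of a $p$-parameter model, for fixed dimension and accuracy. For center points this rate cannot be improved. We also make estimators private in semialgebraic metrics with polynomial loss. Our algorithms are not computationally efficient.
\end{abstract}

\tableofcontents

\section{Introduction}

Statistical analyses are often run on records that describe individuals. Differential privacy protects these individuals by limiting the effect of any one record on what is released.

\begin{definition}[Differential Privacy~\cite{DMNS06}]
A randomized algorithm $A$ on datasets of size $n$ is $(\eps,\delta)$-differentially private if $\Pr[A(S)\in E]\le e^\eps\Pr[A(S')\in E]+\delta$ for all events $E$ and all datasets $S,S'$ that differ in one record.
\end{definition}

One of the least intuitive costs of privacy is that the sample complexity of basic geometric tasks depends on the domain. Without privacy, a few samples suffice to find a point between the smallest and the largest of given real numbers. With privacy, this \emph{interior point} problem requires $\Omega(\log^*|\cX|)$ samples over a finite domain $\cX$ and is impossible over $\R$~\cite{BNSV15}. The same obstruction applies to learning thresholds and halfspaces~\cite{ALMM19}. General methods for private geometric optimization therefore begin by fixing a finite domain.

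The goal of this work is to understand what that assumption is needed for, and what it costs to admit real parameters in its place.

\subsection{Existing Results}

Beimel et al.~\cite{BNS13} introduced private optimization of low-sensitivity quasi-concave functions and solved it with error $2^{O(\log^*|\cX|)}$. Cohen et al.~\cite{CLNSS23} proved that an exponential dependence on $\log^*|\cX|$ is necessary, and that the interior point problem itself needs only $\tilde O(\log^*|\cX|)$ samples. Beimel et al.~\cite{BMNS19} and Kaplan et al.~\cite{KMST20} reached center points and halfspaces by optimizing one coordinate at a time.

Nissim, Tsfadia and Yan~\cite{NTY25} avoided the exponential lower bound for objectives $Q(S,\cdot)$ that are \emph{approximated}: the objective of a random subsample of size $m$ is uniformly within $\alpha$ of the objective of $S$. Using sample and aggregate~\cite{NRS07}, they optimize such functions with error $O(d\alpha)$ from $\tilde O(m\sqrt d\log^*|\cX|)$ records, and obtain center points and halfspaces from $\tilde O(d^{5.5}\log^*|\cX|)$ records. Karni and Tsfadia~\cite{KT26} lowered the exponent for realizable halfspaces to $2.5$. Afzali, Ashtiani and Smith~\cite{AAS26} used quasi-concave optimization to evaluate vector-valued black-box functions. All these results require a finite domain.

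On the other hand, particular problems over $\R^d$ have private solutions with no prior bounds at all. Gaussians are the main example~\cite{KV18,AAK21,KMSSU22,AL22}. These algorithms rely on a cover~\cite{BKSW19,AAK21} or a masking mechanism~\cite{AL22} built for the problem at hand. Interior points can be found under a moment condition~\cite{ASSU24}, and VC classes can be learned under smoothness conditions on the distribution~\cite{BSR26}. Afzali et al.~\cite{AABKLMS26} give a general private reduction for learning entire distributions in total variation distance. This does not address an objective that is only uniformly close to a parametric one, since the data may then be far in total variation from every distribution of the model.

The two lines of work leave the following question.

\begin{mdframed}
Can approximated objectives be optimized privately over $\R^d$ when they are described by finitely many unbounded real parameters? If so, how much accuracy does each parameter cost?
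\end{mdframed}

\subsection{Our Results}

\subsubsection{Private Optimization over the Reals}

A \emph{$(p,M)$-model} is a family of functions $F_\theta\colon\R^d\to\R$. The index $\theta$ consists of $p$ real numbers and one discrete choice, and the relation $F_\theta(x)\ge v$ is described by at most $M$ polynomials of degree at most $M$ (Definition~\ref{def:model}). The coefficients are arbitrary reals. The model and the accuracy $\alpha$ are known to the algorithm. Privacy holds on all datasets, whether or not they fit the model.

\begin{theorem}[Informal]\label{thm:intro-convex}
For every $(p,M)$-model there is an $(\eps,\delta)$-differentially private algorithm with the following guarantee. Suppose that $Q(S,\cdot)\colon\R^d\to\R$ is quasi-concave, is uniformly within $\alpha$ of a member of the model, and is approximated to within $\alpha$ by a random $m$-subset of $S$ with probability $1-\beta'$. If $|S|\ge tm$, where $t=\tilde O(\sqrt d\log^*M/\eps)$, then with probability at least $1-\beta-t\beta'$ the output $\hat x$ satisfies
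\[
Q(S,\hat x)\ \ge\ \sup_{x\in\R^d}Q(S,x)-90\,d(p+1)\alpha .
\]
\end{theorem}

Up to error $\alpha$, the $[0,1]$-valued objectives on a finite domain form a model with $p=0$. For such objectives, Theorem~\ref{thm:intro-convex} gives back the bounds of~\cite{NTY25} (Remark~\ref{rem:finite}). In general, the iterated logarithm is applied to the size of the \emph{description} of the model. The error depends on the model only through the number of real parameters, and not on the degrees or the number of its polynomials.

Quasi-concavity is needed only to obtain the iterated logarithm.

\begin{theorem}[Informal]\label{thm:intro-general}
Theorem~\ref{thm:intro-convex} holds without quasi-concavity if $t=\tilde O(\poly(p,d)\log M/\eps)$.
\end{theorem}

The factor $p$ cannot be avoided, however much data is available. This follows from the interior point lower bound of~\cite{BNSV15}.

\begin{theorem}[Informal]\label{thm:intro-lower}
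For every $p\ge1$ there is a $(p,O(p))$-model on $\R$ for which error less than $p\alpha/2$ cannot be guaranteed in the setting of Theorem~\ref{thm:intro-convex} by any $(1/8,1/(50n^2))$-differentially private algorithm, for any sample size $n$.
\end{theorem}

Thus in every fixed dimension there is a threshold at error $\Theta(p\alpha)$. Above it, the domain plays no role for any $p$-parameter model. Below it, there are models for which the $\log^*|\cX|$ lower bound applies in full.

\paragraph{The idea.}
Consider $d=1$. Each subsample fits a parameter $\theta_i$, and the near-optimal sets of $F_{\theta_i}$ at errors $\alpha,2\alpha,\dots$ (up to a constant factor) form nested intervals. Different subsamples give interleaved chains of intervals. As in~\cite{BNS13,BNSV15}, the subsamples can agree on a point once they agree on a length, and they can agree on a length once they agree on the scale of the logarithms of the lengths. The earlier algorithms continue this recursion for $\log^*|\cX|$ rounds.

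We stop after two rounds. At that stage, the only difficult case is a chain whose length ratios grow very fast, each exceeding a large power of the previous one. But any $p+1$ of these ratios are functions of $p$ real parameters, so they satisfy a polynomial equation. Two monomials of this equation must nearly cancel, and this forces one ratio to have a scale that can be read from the coefficients. The coefficients are public. Hence the chain reaches a usable scale within $O(p+1)$ intervals.

The cancellation argument is a quantitative form of the classical fact that logarithmic limit sets do not raise dimension~\cite{Ber71}. Bukh and Matou\v sek~\cite{BM14} use fast-growing sequences in a related way in semialgebraic Ramsey theory. The extension to $d$ dimensions follows the coordinate-wise method of~\cite{BMNS19,KMST20,NTY25}.

\subsubsection{Applications}

\paragraph{Private Center Point}
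A \emph{point model} maps $\theta$ semialgebraically to a finite set of points. Up to arbitrarily small error on halfspaces, this covers the affine images of any fixed distribution, and the outputs of any semialgebraic generator with $p$ real weights.

\begin{theorem}[Informal]\label{thm:intro-center}
Fix a point model in $\R^d$ with $p$ parameters and size $M$. Suppose that $S$ agrees with some member of the model, to within $\gamma/(90d(p+1))$, on the mass of every halfspace. Then $\tilde O\big(d^{3.5}(p+1)^2\log^*M/(\eps\gamma^2)\big)$ records suffice to privately find a point whose normalized Tukey depth is within $\gamma$ of the maximum.
\end{theorem}

Consequently, center points can be found over $\R^d$ for every class of datasets that $p$-parameter models approximate at rate $o(1/p)$. The class of all datasets on the line is approximated at rate $1/p$, and for it the task is impossible (Corollary~\ref{cor:threshold}).

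\paragraph{Private Halfspace Learning}
Suppose that the error of every halfspace on the data distribution is within $O(\gamma/(d(p+1)))$ of its error on one fixed member of a labeled point model. Then halfspaces over $\R^d$ can be learned privately, properly and agnostically to excess error $O(\gamma)$. The sample size is polynomial in $p$, $d$, $1/\gamma$ and $\log M$ (Theorem~\ref{thm:halfspaces}).

\paragraph{Private Estimation}
Let $\rho$ be a pseudometric on a subset of $\R^p$ for which the relation $\rho\le\alpha$ is semialgebraic of size $M$. A high-confidence estimator with error $\alpha$ can be made private with error $O(p^2\alpha)$, using $\tilde O(\poly(p)\log M/\eps)$ times as many samples (Theorem~\ref{thm:estimation}). Unlike the reduction of~\cite{AUZ23} for general losses, this requires no bound on the range of the estimator.

\subsection{Open Questions}

Our upper and lower bounds on the error match in their dependence on $p$, but differ by a factor of order $d$. We do not know whether error $O((p+d)\alpha)$ is achievable. Our algorithms use exact real arithmetic and quantifier elimination, and it would be useful to identify models for which they can be made efficient. Finally, the proof uses polynomials in an essential way, and we do not know whether a loss linear in $p$ suffices for models that involve the exponential function.

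\section{Preliminaries}

\subsection{Notations}

Logarithms are to base $2$, except for $\ln$. We write $[M]=\set{1,\dots,M}$ and $\norm{F-G}=\sup_x|F(x)-G(x)|$. A dataset is a finite sequence of records, and a random $m$-subset of it is given by a uniformly random set of $m$ indices. Throughout, $\eps,\delta,\beta\in(0,1)$. The notation $\tilde O$ hides factors that are polylogarithmic in its argument, in $p$ and $d$, and in the inverse privacy, accuracy and confidence parameters.

A function on $\R^d$ is \emph{quasi-concave} if all its superlevel sets are convex.

\subsection{Learning Theory}

\begin{definition}[Approximated objective~\cite{NTY25}]
Let $Q(S,x)$ be a real-valued objective. The pair $(S,Q)$ is \emph{$(\alpha,\beta',m)$-approximated} if a random $m$-subset $S'$ of $S$ satisfies $\norm{Q(S',\cdot)-Q(S,\cdot)}\le\alpha$ with probability at least $1-\beta'$.
\end{definition}

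\begin{theorem}[\cite{VC71}]\label{thm:vc}
For a set system of VC dimension $v\ge1$ there is $m=O\big((v\log(2v/\alpha)+\log(1/\beta'))/\alpha^2\big)$ such that, with probability at least $1-\beta'$, a random subset of a dataset of size at least $m$ gives every set of the system its correct mass up to $\alpha$. The same holds for i.i.d.\ samples from a distribution.
\end{theorem}

\subsection{Differential Privacy}

\begin{theorem}[Advanced composition~\cite{DRV10}]\label{thm:composition}
An adaptive composition of $k$ algorithms, each of which is $\big(\eps/\sqrt{8k\ln(2/\delta)},\ \delta/(2k)\big)$-differentially private, is $(\eps,\delta)$-differentially private.
\end{theorem}

An \emph{interior point} of $y_1,\dots,y_t$ is a point between $\min_i y_i$ and $\max_i y_i$.

\begin{theorem}[\cite{CLNSS23}, as stated in~\cite{NTY25}]\label{thm:ip}
For an ordered domain of size at most $N$, there is an $(\eps,\delta)$-differentially private algorithm $\PrivateIP$ that outputs an interior point of its $t$ inputs with probability at least $1-\beta$, whenever
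\[
t\ge n_{IP}(N,\beta,\eps,\delta)=O\Big(\frac{\log^*N}{\eps}\log^2\frac{\log^*N}{\beta\delta}\Big).
\]
\end{theorem}

\begin{theorem}[\cite{BNSV15}]\label{thm:ip-lower}
A $(1/8,1/(50n^2))$-differentially private algorithm that finds an interior point of every $S\in\cX^n$ with probability at least $3/4$ requires $n=\Omega(\log^*|\cX|)$.
\end{theorem}

We also need to select an item from short lists over an arbitrary universe. The next lemma is a version of the choosing mechanism of~\cite{BNS13} and of sparse selection~\cite{GKM20}. We prove it in the form that we use.

\begin{lemma}\label{lem:select}
Let $\Lambda\ge1$ and $t\ge\frac4\eps\ln\frac{6\Lambda}{\beta\delta}$. There is an algorithm $\Select$ that receives $t$ lists, each of size at most $\Lambda$, and is $(\eps,\delta)$-differentially private with respect to replacing one list. It outputs either $\bot$ or an item of one of the lists. If some item is in all the lists, it outputs $\bot$ with probability at most $\beta$.
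\end{lemma}
\begin{proof}
Let $\eta=\eps/2$. Give an item that appears in $k\ge1$ lists the weight $e^{\eta k}$, give $\bot$ the weight $w(\bot)=e^{\eta t/2}$, and sample in proportion to the weights. An item in all the lists has weight $e^{\eta t}$, so in that case $\Pr[\bot]\le e^{-\eta t/2}\le\beta$.

Let $w,w'$ be the weights for two neighboring inputs, with totals $Z,Z'$. We have $w\le e^\eta w'$ except on at most $\Lambda$ items, each of weight $e^\eta$. Their total weight is at most $\zeta w(\bot)$, where $\zeta=\Lambda e^{\eta-\eta t/2}\le\delta/3$. By the symmetric statement, $Z'\le(e^\eta+\zeta)Z$. Thus for every event $E$,
\[
\frac{w(E)}{Z}\le e^\eta(e^\eta+\zeta)\frac{w'(E)}{Z'}+\zeta\le e^\eps\frac{w'(E)}{Z'}+3\zeta. \qedhere
\]
\end{proof}

\subsection{Semialgebraic Models}

A set $Y\subseteq\R^k$ has \emph{size at most $M$}, where $M\ge2$, if it is a Boolean combination of sign conditions on at most $M$ real polynomials of degree at most $M$. Sets of finite size are \emph{semialgebraic}. Substituting real constants for variables does not increase the size. We use the following standard facts; see~\cite[Chapters 5 and 14]{BPR06}.

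\begin{fact}[Quantifier elimination]\label{fact:qe}
For every $\omega$ there is a constant $C$ with the following property. Consider a prenex formula with at most $\omega$ quantifier blocks and $k\ge2$ variables in total, whose quantifier-free part has size at most $M$. The set that it defines has size at most $M^{k^C}$.
\end{fact}

\begin{fact}[Dimension]\label{fact:dim}
A coordinate projection does not increase the dimension of a semialgebraic set, and it preserves the dimension if its fibers are finite. A semialgebraic subset of $\R^{k+1}$ of dimension at most $k$ has empty interior.
\end{fact}

A subset of $\R$ of size at most $M$ has at most $M^2+1$ connected components, because its nonzero polynomials have at most $M^2$ roots in total.

\begin{definition}[Model]\label{def:model}
A \emph{$(p,M)$-model} on $\R^d$ is a family $\cF=\set{F_\theta}_{\theta\in\Theta}$ of functions $\R^d\to\R$, each bounded from above, such that $\emptyset\ne\Theta\subseteq[M]\times\R^p$ and the set $\set{(\theta,x,v):\theta\in\Theta,\ F_\theta(x)\ge v}$ has size at most $M$.
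\end{definition}

We call a quantity \emph{moderate} if it is at most $M^{(p+d+1)^{O(1)}}$, with an absolute constant in the exponent. By Fact~\ref{fact:qe}, a constant number of quantifier blocks over $\poly(p,d)$ variables keeps sizes moderate. A moderate quantity has logarithm at most $(p+d+1)^{O(1)}\log M$ and iterated logarithm $O(\log^*(M+p+d))$.

\section{Our Private Optimization Scheme}

We first solve an aggregation problem for nested sets. In Section~\ref{sec:opt} we apply it to the near-optimal sets of a model.

\begin{definition}[Ladder]\label{def:ladder}
A \emph{$(p,M)$-ladder} of height $K$ in $\R^d$ assigns to each $\theta\in\Theta\subseteq[M]\times\R^p$ possibly empty sets
\[
B_0(\theta)\subseteq B_1(\theta)\subseteq\dots\subseteq B_K(\theta)\subseteq\R^d,
\]
such that $\set{(\theta,x):\theta\in\Theta,\ x\in B_r(\theta)}$ has size at most $M$ for each $r$. The ladder is \emph{convex} if all the sets $B_r(\theta)$ are convex. Two parameters $\theta,\theta'$ are \emph{close} if $B_r(\theta)\subseteq B_{r+1}(\theta')$ and $B_r(\theta')\subseteq B_{r+1}(\theta)$ for all $r<K$.
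\end{definition}

The ladder is public. The private input consists of parameters $\theta_1,\dots,\theta_t$. If they are all close to some unknown $\theta^*$ with $B_0(\theta^*)\neq\emptyset$, we want to output a point of $B_K(\theta^*)$. We show that this is possible when $K=d(4p+10)$.

\subsection{One-Dimensional Case}

Set
\[
b=2p+3,\qquad c=b+2,\qquad T=c+b+2=4p+10 .
\]
Throughout this subsection, $A_0(\theta)\subseteq\dots\subseteq A_T(\theta)\subseteq(-1,1)$ is a $(p,M)$-ladder of height $T$.

For a point $a\in A_r(\theta)$, let $J_r(\theta,a)$ be the connected component of $A_r(\theta)$ that contains $a$, and let $\ell_r(\theta,a)$ be its length. For $0\le j\le b$, whenever $\ell_{c-j}>0$, define
\[
I_j=\big[\log\ell_{c-j}-1,\ \log\ell_{c+j}\big],\qquad \lambda_j=|I_j|=\log\frac{2\ell_{c+j}}{\ell_{c-j}},\qquad f_j=\log\lambda_j .
\]
All these depend on $(\theta,a)$. The intervals $I_j$ increase with $j$, and $\lambda_j\ge1$. Hence the numbers $f_j$ are nonnegative and nondecreasing in $j$. We call them \emph{scales}.

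The following lemma is the only place where the number of parameters matters. It says that the scales of a chain either pass near a public value or contain a short gap.

\begin{lemma}[Scale lemma]\label{lem:scale}
There are an integer $W\ge1$ and a nonempty finite set $\Phi\subset\Z$, which depend only on the ladder, such that $W$ and $|\Phi|$ are moderate and the following holds. For every $\theta$ and $a\in A_2(\theta)$ with $\ell_2(\theta,a)>0$, at least one of these is true:
\begin{enumerate}
\item[(i)] $\Phi$ contains a point of $[f_3-3,\ f_b]$;
\item[(ii)] $f_{j+1}\le f_{j-1}+W$ for some even $j$ with $4\le j\le b-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{A polynomial relation.} For $i=0,\dots,p$ let $\mu_i=\lambda_{2i+3}$ and $y_i=2^{\mu_i}=2\ell_{c+2i+3}/\ell_{c-2i-3}$. Let $Y\subseteq\R^{p+1}$ be the set of vectors $y=(y_0,\dots,y_p)$ that arise from pairs $(\theta,a)$ as in the statement.

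The right endpoint of $J_r(\theta,a)$ is the unique $v\ge a$ such that $[a,v)\subseteq A_r(\theta)$ and $[a,v']\not\subseteq A_r(\theta)$ for every $v'>v$. The left endpoint is defined similarly. These conditions have a constant number of quantifier blocks, so they have moderate size. The set $Y$ is obtained from them by existentially quantifying over $\theta$, $a$ and $O(p+1)$ endpoints. Thus $Y$ has moderate size.

For a fixed $\theta$, the vector $y$ depends only on the component of $A_2(\theta)$ that contains $a$, so it takes finitely many values. By Fact~\ref{fact:dim}, the semialgebraic set of pairs $(\theta,y)$ has dimension at most $p$, and so $Y$ has empty interior.

Let $P$ be the product of the nonzero polynomials in a description of $Y$ of moderate size. If $P$ did not vanish at a point of $Y$, then all the signs would be constant near that point, and the point would be interior to $Y$. Hence $P$ is a nonzero polynomial that vanishes on $Y$. Write $P=\sum_u w_u y^u$, with $N$ nonzero coefficients $w_u$ and degree at most $\Delta$, where $\Delta\ge1$ is a moderate integer. Then $N\le(\Delta+1)^{p+1}$ is moderate as well.

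\smallskip\noindent
\textbf{The public scales.} Let $W$ be the least integer with $2^W\ge8\Delta+4\log N$. For two monomials $u,v$ of $P$, put $\kappa_{uv}=\big|\log|w_u/w_v|\big|$. Define
\[
\Phi=\set{0,1,\dots,W}\ \cup\ \set{\floor{\log(\kappa_{uv}/q)}-1\ :\ \kappa_{uv}>0,\ q\in[\Delta]} .
\]
Its cardinality is at most $W+1+\Delta N^2$, regardless of the magnitudes of the coefficients.

\smallskip\noindent
\textbf{Cancellation.} Fix $(\theta,a)$. If $f_3\le W$, then $\floor{f_3}\in\Phi$ and (i) holds. So assume that $f_3>W$ and that (ii) fails. Then
\[
\mu_0>2^W\qquad\text{and}\qquad\mu_{i}>2^W\mu_{i-1}\quad(1\le i\le p).
\]
The $N$ nonzero numbers $w_uy^u$ sum to zero. Therefore the two that are largest in absolute value, with indices $u\ne v$ say, differ in absolute value by a factor of at most $N$. Taking logarithms,
\[
\Big|\log|w_u/w_v|+\sum_{i=0}^p(u_i-v_i)\mu_i\Big|\le\log N .
\]
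Let $i$ be the last index with $u_i\ne v_i$, and let $q=|u_i-v_i|\in[\Delta]$. If $i>0$, the earlier terms of the sum total at most $2\Delta\mu_{i-1}\le\mu_i/4$ in absolute value. Also $\log N\le2^W/4\le\mu_i/4$. It follows that $|\kappa_{uv}-q\mu_i|\le\mu_i/2$, and hence
\[
\mu_i/2\ \le\ \kappa_{uv}/q\ \le\ 3\mu_i/2 .
\]
So the element $\floor{\log(\kappa_{uv}/q)}-1$ of $\Phi$ lies in $[\log\mu_i-3,\log\mu_i]$. Since $\log\mu_i=f_{2i+3}\in[f_3,f_b]$, this gives (i).
\end{proof}

We next show how to turn a scale into a short list of candidate points. For every $\theta$, fix a set $R(\theta)$ that contains one point from each component of $A_1(\theta)$. Its cardinality is moderate.

\begin{definition}[Candidates]\label{def:cand}
Let $a\in R(\theta)$ and $f\in\Z$, and put $h=2^{f-1}$. The list $C(\theta,a,f)$ contains $a$. If $\ell_c(\theta,a)>0$, it also contains every $z\in A_{T-1}(\theta)$ for which there is $e\in h\Z$ with
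\[
|e-\log\ell_c(\theta,a)|\le17h,\qquad z\in2^{e-1}\Z,\qquad|z-a|\le5\cdot2^{e-1}.
\]
\end{definition}

The list has at most $1+35\cdot11=386$ points, and all of them are in $A_{T-1}(\theta)$.

For the analysis, fix $\theta^*$ and a point $a^*\in A_0(\theta^*)$. We write $J^*_r,\ell^*_r,I^*_j,\lambda_j^*,f^*_j$ for the quantities of $(\theta^*,a^*)$. Let $\theta$ be close to $\theta^*$. Then $a^*\in A_1(\theta)$, and we denote by $a_\theta\in R(\theta)$ the representative of its component. A connected subset of a set lies in a single component of that set. So closeness gives
\begin{equation}\label{eq:interleave}
J^*_{r-1}\subseteq J_r(\theta,a_\theta)\subseteq J^*_{r+1}\qquad(1\le r\le T-1).
\end{equation}
In particular, $a_\theta\in J_2^*$. If $\ell_2^*>0$, then $\ell_3(\theta,a_\theta)>0$, and \eqref{eq:interleave} yields $I^*_{j-1}\subseteq I_j(\theta,a_\theta)\subseteq I^*_{j+1}$ for $1\le j\le b-1$. Therefore
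\begin{equation}\label{eq:scales}
f^*_{j-1}\le f_j(\theta,a_\theta)\le f^*_{j+1}\qquad(1\le j\le b-1).
\end{equation}

Call an integer $f$ \emph{suitable} if either $\ell^*_2=0$, or $\ell_2^*>0$ and $f^*_1-3\le f\le f^*_b$.

\begin{lemma}[Agreement]\label{lem:agree}
If $f$ is suitable, then there is a point $z^*$ that belongs to $C(\theta,a_\theta,f)$ for every $\theta$ close to $\theta^*$.
\end{lemma}
\begin{proof}
If $\ell_2^*=0$, then $a_\theta=a^*$ for every such $\theta$, and we take $z^*=a^*$. Assume that $\ell^*_2>0$. We use the following observation twice. If an interval of length at least $2h$ contains a point $x$, then it contains $[x,x+h)$ or $(x-h,x]$, and so it contains a multiple of $h$ within distance $h$ of $x$.

Let $h=2^{f-1}$. Suitability means that $\lambda^*_1\le16h$ and $\lambda^*_b\ge2h$. By the observation, there is $e^*\in h\Z\cap I^*_b$ with $|e^*-\log\ell^*_c|\le h$. By \eqref{eq:interleave}, both $\log\ell^*_c$ and $\log\ell_c(\theta,a_\theta)$ are in $I^*_1$. Hence
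\[
|e^*-\log\ell_c(\theta,a_\theta)|\le17h .
\]

Now let $h'=2^{e^*-1}$. Since $I_b^*=[\log\ell_2^*-1,\log\ell^*_{T-2}]$, we have $\ell^*_2\le4h'$ and $\ell^*_{T-2}\ge2h'$. By the observation, there is $z^*\in h'\Z\cap J^*_{T-2}$ with $|z^*-a^*|\le h'$. Both $a^*$ and $a_\theta$ are in $J^*_2$, so $|z^*-a_\theta|\le5h'$. Finally, $z^*\in A_{T-2}(\theta^*)\subseteq A_{T-1}(\theta)$. Thus $z^*\in C(\theta,a_\theta,f)$, and neither $e^*$ nor $z^*$ depends on $\theta$.
\end{proof}

It remains to find a suitable scale. Let $E$ be the set of even $j$ with $4\le j\le b-1$, so that $|E|=p$. Call a pair $(\theta,a)$ with $a\in R(\theta)$ \emph{regular} if $\ell_3(\theta,a)>0$. For a regular pair, the scales $f_0,\dots,f_{b-1}$ are defined.

In a convex ladder, $R(\theta)$ has at most one point, and we can search for the scale with an interior point algorithm. This is Algorithm~\ref{alg:interval}. In a general ladder we list all the possibilities, as in Algorithm~\ref{alg:general}. Every call to $\Select$ or $\PrivateIP$ uses parameters $(\beta_0,\eps_0,\delta_0)$.

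\begin{algorithm}[ht]
\caption{$\IntervalStep$}\label{alg:interval}
\textbf{Parameters:} A convex ladder of height $T$ in $(-1,1)$, with $W,\Phi$ from Lemma~\ref{lem:scale}.

\textbf{Inputs:} $\theta_1,\dots,\theta_t\in\Theta$. Let $a_i$ be the point of $R(\theta_i)$, if there is one. Call $i$ regular if $(\theta_i,a_i)$ is regular.

\textbf{Operation:}
\begin{enumerate}
\item For regular $i$, list the integers $\floor{f_j(\theta_i,a_i)/W}$ and $\floor{f_j(\theta_i,a_i)/W}-1$ for all $j\in E$. The other lists are empty. Let $g$ be the output of $\Select$ on these lists.
\item Let $\Phi'=\Phi\cup(\Z\cap[Wg,W(g+2)])$, or $\Phi'=\Phi$ if $g=\bot$. For regular $i$, let $y_i$ be the least element of $\Phi'$ that is at least $f_2(\theta_i,a_i)-3$. If there is no such element, or $i$ is not regular, let $y_i=\min\Phi'$. Let $f$ be the output of $\PrivateIP(y_1,\dots,y_t)$ over the domain $\Phi'$.
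\item Output the result of $\Select$ on the lists $C(\theta_i,a_i,f)$. The $i$th list is empty if $R(\theta_i)=\emptyset$.
\end{enumerate}
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\GeneralStep$}\label{alg:general}
\textbf{Parameters:} A ladder of height $T$ in $(-1,1)$, with $W,\Phi$ from Lemma~\ref{lem:scale}.

\textbf{Inputs:} $\theta_1,\dots,\theta_t\in\Theta$.

\textbf{Operation:}
\begin{enumerate}
\item For $a\in R(\theta_i)$, let $\Phi_{i,a}$ consist of $\Phi$ and, if $(\theta_i,a)$ is regular, of all integers in the intervals $[f_j(\theta_i,a)-W-1,\ f_j(\theta_i,a)]$ for $j\in E$.
\item Output the result of $\Select$ on the lists $L_i=\bigcup_{a\in R(\theta_i)}\ \bigcup_{f\in\Phi_{i,a}}C(\theta_i,a,f)$.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:step}
There is a moderate bound $\Lambda$, depending only on $p$ and $M$, for which the following holds. Run $\IntervalStep$ on a convex ladder with
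\[
t\ge\max\Big\{\frac4{\eps_0}\ln\frac{6(2p+386)}{\beta_0\delta_0},\ n_{IP}(\Lambda,\beta_0,\eps_0,\delta_0)\Big\},
\]
or run $\GeneralStep$ on any ladder with $t\ge\frac4{\eps_0}\ln\frac{6\Lambda}{\beta_0\delta_0}$. Then:
\begin{enumerate}
\item \textbf{Privacy:} The algorithm is an adaptive composition of at most three $(\eps_0,\delta_0)$-differentially private algorithms.
\item \textbf{Accuracy:} If all the $\theta_i$ are close to some $\theta^*$ with $A_0(\theta^*)\ne\emptyset$, then the output is in $A_T(\theta^*)$ with probability at least $1-3\beta_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Lambda$ be a moderate upper bound on $|\Phi'|\le|\Phi|+2W+1$ and on $|L_i|\le386\,|R(\theta_i)|\,(|\Phi|+p(W+2))$. The lists in $\IntervalStep$ have size at most $2p+386$.

\smallskip\noindent
\textbf{Privacy:} The objects $W$, $\Phi$ and $R(\cdot)$ depend only on the public ladder. Given the outputs of the earlier calls, the $i$th input of each call depends only on $\theta_i$. The claim follows from Lemma~\ref{lem:select} and Theorem~\ref{thm:ip}.

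\smallskip\noindent
\textbf{Accuracy:} Fix $a^*\in A_0(\theta^*)$. Every point in the final lists belongs to $A_{T-1}(\theta_i)\subseteq A_T(\theta^*)$ for some $i$. By Lemma~\ref{lem:select}, it therefore suffices to show that the final lists have a common point, except with probability $2\beta_0$. By Lemma~\ref{lem:agree}, this is the case if the same suitable $f$ is used for every pair $(\theta_i,a_{\theta_i})$.

If $\ell_2^*=0$, every $f$ is suitable, and there is nothing more to prove. Assume that $\ell_2^*>0$. Then all the pairs $(\theta_i,a_{\theta_i})$ are regular, and \eqref{eq:scales} holds for them. Apply Lemma~\ref{lem:scale} to $(\theta^*,a^*)$.

Consider $\GeneralStep$ first. In case (i), $\Phi$ contains a suitable integer. In case (ii), with index $j\in E$, equation~\eqref{eq:scales} gives
\begin{equation}\label{eq:narrow}
f^*_{j-1}\le f_j(\theta_i,a_{\theta_i})\le f^*_{j-1}+W\qquad\text{for all }i.
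\end{equation}
So the suitable integer $\lfloor f^*_{j-1}\rfloor$ belongs to every set $\Phi_{i,a_{\theta_i}}$.

Now consider $\IntervalStep$, where $a_i=a_{\theta_i}$. We claim that with probability at least $1-\beta_0$,
\begin{equation}\label{eq:anchor}
\Phi'\cap[f^*_3-3,\ f^*_b]\ne\emptyset .
\end{equation}
In case (i) this holds because $\Phi\subseteq\Phi'$. In case (ii), equation~\eqref{eq:narrow} shows that $\lfloor f^*_{j-1}/W\rfloor$ is in every list of Step~1. So with probability at least $1-\beta_0$, the output $g$ is in one of the lists. This means that $f_{j'}(\theta_i,a_i)\in[Wg,W(g+2))$ for some $i$ and some $j'\in E$. The integer $\floor{f_{j'}(\theta_i,a_i)}$ then belongs to $\Phi'$, and by \eqref{eq:scales} it lies in $[f_3^*-1,f_b^*]$. This proves the claim.

By \eqref{eq:scales}, $f^*_1\le f_2(\theta_i,a_i)\le f^*_3$. Together with \eqref{eq:anchor}, this puts every $y_i$ in $[f^*_1-3,f^*_b]$. With probability at least $1-\beta_0$, the output $f$ of $\PrivateIP$ is an interior point of the $y_i$, and so it is suitable.
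\end{proof}

\subsection{Extending to Higher Dimension}

We fix the coordinates one after another and spend $T$ rungs of the ladder on each. Let $\psi(x)=x/(1+|x|)$. This is an increasing semialgebraic bijection from $\R$ onto $(-1,1)$.

\begin{algorithm}[ht]
\caption{$\Aggregate$}\label{alg:aggregate}
\textbf{Parameters:} A $(p,M)$-ladder $B$ of height $dT$ in $\R^d$, and $\eps,\delta,\beta$.

\textbf{Inputs:} $\theta_1,\dots,\theta_t\in\Theta$.

\textbf{Operation:} Let $\eps_0=\eps/\sqrt{24d\ln(2/\delta)}$, $\delta_0=\delta/(6d)$ and $\beta_0=\beta/(3d)$.
\begin{enumerate}
\item For $k=1,\dots,d$:
\begin{enumerate}
\item For $0\le r\le T$, let $A^k_r(\theta)$ be the set of all $\psi(x_k)$ such that $x\in B_{(k-1)T+r}(\theta)$ and $(x_1,\dots,x_{k-1})=(\hat x_1,\dots,\hat x_{k-1})$.
\item Run $\IntervalStep$ (if $B$ is convex) or $\GeneralStep$ (otherwise) on $\theta_1,\dots,\theta_t$ with the ladder $A^k$. If the result $z$ is $\bot$, halt and output the origin. Otherwise let $\hat x_k=\psi^{-1}(z)$.
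\end{enumerate}
\item Output $(\hat x_1,\dots,\hat x_d)$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:aggregate}
Let $B$ be a $(p,M)$-ladder of height $K=d(4p+10)$ in $\R^d$, and let $L=\log^*(M+p+d)$. There are integers
\begin{align*}
t_{\rm convex}&=O\Big(\frac{\sqrt{d\log(2/\delta)}}{\eps}\Big(\log(p+2)+L\log^2\frac{2dL}{\beta\delta}\Big)\Big),\\
t_{\rm general}&=O\Big(\frac{\sqrt{d\log(2/\delta)}}{\eps}\Big((p+d+1)^{O(1)}\log M+\log\frac1{\beta\delta}\Big)\Big)
\end{align*}
such that the following holds for $t\ge t_{\rm convex}$ if $B$ is convex, and for $t\ge t_{\rm general}$ otherwise.
\begin{enumerate}
\item \textbf{Privacy:} $\Aggregate$ is $(\eps,\delta)$-differentially private on $\Theta^t$.
\item \textbf{Accuracy:} If all the $\theta_i$ are close to some $\theta^*$ with $B_0(\theta^*)\neq\emptyset$, then the output is in $B_K(\theta^*)$ with probability at least $1-\beta$.
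\end{enumerate}
\end{theorem}

\begin{proof}
The ladder $A^k$ is obtained from $B$ by substituting constants, projecting and applying $\psi$. By Fact~\ref{fact:qe} its size is moderate, with a bound that does not depend on the substituted values. It has the same $p$ real parameters as $B$, since the earlier coordinates enter only as coefficients. If $B$ is convex, then each $A^k_r(\theta)$ is an interval or empty. So one moderate $\Lambda$ serves in Lemma~\ref{lem:step} for all the iterations, and the stated values of $t$ meet the requirements of that lemma.

\smallskip\noindent
\textbf{Privacy:} The ladder $A^k$ depends on the input only through earlier outputs. The algorithm is thus an adaptive composition of at most $3d$ calls, and Theorem~\ref{thm:composition} applies.

\smallskip\noindent
\textbf{Accuracy:} Parameters that are close for $B$ are close for every $A^k$. We have $A^1_0(\theta^*)\ne\emptyset$. If $A^k_0(\theta^*)\neq\emptyset$, then by Lemma~\ref{lem:step}, $\psi(\hat x_k)\in A^k_T(\theta^*)$ with probability at least $1-3\beta_0$. This says that $(\hat x_1,\dots,\hat x_k)$ extends to a point of $B_{kT}(\theta^*)$. For $k<d$ it follows that $A^{k+1}_0(\theta^*)\ne\emptyset$, and for $k=d$ it is the required conclusion. A union bound over the $d$ iterations completes the proof.
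\end{proof}

\subsection{Optimizing Approximated Functions}\label{sec:opt}

Given a model $\cF$ and $\alpha>0$, define the near-optimal sets
\begin{equation}\label{eq:near-opt}
N_r(\theta)=\Big\{x\in\R^d:\ F_\theta(x)\ge\sup_yF_\theta(y)-8\alpha(r+1)\Big\}.
\end{equation}

\begin{algorithm}[ht]
\caption{$\RealOpt$}\label{alg:opt}
\textbf{Parameters:} An objective $Q$, a $(p,M)$-model $\cF$, the numbers $\alpha,\beta,\eps,\delta,m,t$, and a mode (convex or general).

\textbf{Inputs:} A dataset $S$ with at least $tm$ records.

\textbf{Operation:}
\begin{enumerate}
\item Draw $t$ disjoint random $m$-subsets $S_1,\dots,S_t$ of $S$.
\item For each $i$, use a fixed rule to choose $\theta_i$ with $\norm{Q(S_i,\cdot)-F_{\theta_i}}\le2\alpha$. If there is no such parameter, let $\theta_i$ be a fixed element of $\Theta$.
\item Let $B_r(\theta)$ be the convex hull of $N_r(\theta)$ in convex mode, and $N_r(\theta)$ itself in general mode. Output $\Aggregate(\theta_1,\dots,\theta_t)$ with the ladder $B$.
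\end{enumerate}
\end{algorithm}

\begin{theorem}[Restatement of Theorems~\ref{thm:intro-convex} and~\ref{thm:intro-general}]\label{thm:main}
Let $\cF$ be a $(p,M)$-model on $\R^d$. There are values of $t$, of the order of $t_{\rm convex}$ in convex mode and of $t_{\rm general}$ in general mode, for which the following holds.
\begin{enumerate}
\item \textbf{Privacy:} $\RealOpt$ is $(\eps,\delta)$-differentially private for every objective $Q$.
\item \textbf{Accuracy:} Suppose that $(S,Q)$ is $(\alpha,\beta',m)$-approximated and that $\norm{Q(S,\cdot)-F_{\theta^*}}\le\alpha$ for some $\theta^*\in\Theta$. In convex mode, suppose also that $Q(S,\cdot)$ is quasi-concave. Then the output $\hat x$ satisfies
\[
\Pr\Big[Q(S,\hat x)\ge\sup_xQ(S,x)-90\,d(p+1)\alpha\Big]\ge1-\beta-t\beta' .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
A point $x$ is in $N_r(\theta)$ exactly when, for all $y$ and $v$, the inequality $F_\theta(y)\ge v$ implies $F_\theta(x)\ge v-8\alpha(r+1)$. By Carath\'eodory's theorem, membership in the convex hull is an existential statement about $d+1$ points of $N_r(\theta)$ and their weights. So in both modes $B$ is a ladder of moderate size with $p$ real parameters. Replacing $M$ by a moderate quantity does not change the form of the bounds in Theorem~\ref{thm:aggregate}.

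\smallskip\noindent
\textbf{Privacy:} Fix the indices drawn in Step~1. Changing one record changes at most one $\theta_i$, so Theorem~\ref{thm:aggregate} applies. Averaging over the indices preserves privacy.

\smallskip\noindent
\textbf{Accuracy:} With probability at least $1-t\beta'$, we have $\norm{Q(S_i,\cdot)-Q(S,\cdot)}\le\alpha$ for every $i$. Assume this event. Then $\theta^*$ is an admissible choice in Step~2, so the chosen parameters satisfy $\norm{F_{\theta_i}-F_{\theta^*}}\le4\alpha$. The values of these two functions, and their suprema, differ by at most $4\alpha$. By \eqref{eq:near-opt}, $\theta_i$ is therefore close to $\theta^*$ for the sets $N_r$, and hence also for their convex hulls. The set $N_0(\theta^*)$ is nonempty because $F_{\theta^*}$ is bounded from above.

By Theorem~\ref{thm:aggregate}, $\hat x\in B_K(\theta^*)$ with probability at least $1-\beta$, where $K=d(4p+10)$. Every $x\in N_K(\theta^*)$ satisfies
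\[
Q(S,x)\ \ge\ \sup_yQ(S,y)-8\alpha(K+1)-2\alpha\ \ge\ \sup_yQ(S,y)-90\,d(p+1)\alpha .
\]
In convex mode, quasi-concavity extends this inequality to the convex hull of $N_K(\theta^*)$.
\end{proof}

\begin{remark}[Finite domains]\label{rem:finite}
Let $Q(S,\cdot)$ be $[0,1]$-valued and quasi-concave on a finite set $\cX\subset\R$. Extend it to $\R$ by rounding the argument to the nearest point of $\cX$. The extension is quasi-concave, and it is within $\alpha$ of a step function with the same breakpoints and values in $\alpha\Z\cap[0,1]$. These step functions form a $(0,M)$-model with $\log^*M=O(\log^*(|\cX|+1/\alpha))$. Theorem~\ref{thm:main} then gives error $O(\alpha)$ from $\tilde O(m\log^*|\cX|/\eps)$ records, as in~\cite{NTY25}. Their $d$-dimensional bound for center points is recovered in Section~\ref{sec:center}.
\end{remark}

\section{The Loss Must Grow Linearly with the Number of Parameters}

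We use the normalized interior point objective
\[
Q_{IP}\big((x_1,\dots,x_n),x\big)=\frac1n\min\big\{|\{i:x_i\le x\}|,\ |\{i:x_i\ge x\}|\big\}.
\]

\begin{theorem}[Restatement of Theorem~\ref{thm:intro-lower}]\label{thm:lower}
Let $p\ge1$ and $\alpha=1/p$. There is a $(p,O(p))$-model $\cF$ on $\R$ with the following properties.
\begin{enumerate}
\item For every $S\in\R^n$, the function $Q_{IP}(S,\cdot)$ is quasi-concave and is within $\alpha$ of a member of $\cF$. The pair $(S,Q_{IP})$ is $(\alpha,\beta',m)$-approximated for some $m=O(p^2\log(2p/\beta'))$, provided that $n\geq m$.
\item Let $\cX\subseteq\R$. Suppose that a $(1/8,1/(50n^2))$-differentially private algorithm optimizes $Q_{IP}(S,\cdot)$ with error less than $p\alpha/2$, with probability at least $3/4$, for every $S\in\cX^n$. Then $\cX$ is finite and $n=\Omega(\log^*|\cX|)$.
\end{enumerate}
\end{theorem}
\begin{proof}
For $\theta\in\R^p$, let $F_\theta=Q_{IP}(\theta,\cdot)$, where $\theta$ is viewed as a dataset of $p$ points. The relation $F_\theta(x)\ge v$ is determined by the signs of $x-\theta_j$ for $j\in[p]$ and of $v-j/p$ for $0\le j\le p$. So this is a $(p,O(p))$-model.

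Given $S$, let $\theta_j$ be its $\lceil jn/p\rceil$th smallest point. If exactly $k$ points of $S$ are at most $x$, then exactly $\floor{kp/n}$ of the $\theta_j$ are at most $x$. The same holds with strict inequalities. Hence $S$ and $\theta$ agree to within $1/p$ on the mass of every ray, and $\norm{Q_{IP}(S,\cdot)-F_\theta}\le\alpha$. The function $Q_{IP}(S,\cdot)$ is the minimum of two monotone functions, so it is quasi-concave. The bound on $m$ is Theorem~\ref{thm:vc} for rays.

A median of $S$ has value at least $1/2=p\alpha/2$. So a point with error less than $p\alpha/2$ has positive value, which makes it an interior point of $S$. For a finite $\cX'\subseteq\cX$ and $S\in(\cX')^n$, rounding an interior point to the nearest element of $\cX'$ gives an interior point again. Theorem~\ref{thm:ip-lower} now yields $n=\Omega(\log^*|\cX'|)$ for every finite $\cX'\subseteq\cX$.
\end{proof}

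The lower bound extends to every $d$ by adding coordinates that the objective ignores. The same example shows that the factor $\log^*M$ is needed. Restricting $\theta$ to $\cX^q$, for a finite $\cX$, gives a $(0,M)$-model with $M=O(|\cX|^q+q)$ and $\alpha=1/q$. For every constant $q$, error less than $q\alpha/2$ then requires $n=\Omega(\log^*M)$.

\section{Differentially Private Tukey Median Approximation over $\R^d$}\label{sec:center}

\subsection{Additional Preliminaries for Tukey Median}

We identify a dataset with the uniform distribution on its records. For a distribution $P$ on $\R^d$, the \emph{normalized Tukey depth} $TD_P(x)$ is the infimum of $P(H)$ over the closed halfspaces $H$ that contain $x$. It is quasi-concave, and by the center point theorem its maximum is at least $1/(d+1)$. Let $\disc(P,P')=\sup_H|P(H)-P'(H)|$, where $H$ ranges over closed halfspaces. Then $\norm{TD_P-TD_{P'}}\le\disc(P,P')$.

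\begin{definition}[Point model]
A \emph{$(p,M)$-point model} in $\R^d$ consists of $N\le M$ maps $g_1,\dots,g_N\colon\Theta\to\R^d$, where $\emptyset\neq\Theta\subseteq[M]\times\R^p$ and the graph of each map has size at most $M$. We write $P_\theta$ for the uniform distribution on $g_1(\theta),\dots,g_N(\theta)$.
\end{definition}

Point models approximate many continuous models. Let $G_\theta(\xi)$ be a semialgebraic map with $p$ real parameters, such as an affine map or a ReLU network, and let $\xi$ have any fixed distribution. The sets $\set{\xi:G_\theta(\xi)\in H}$ form a semialgebraic family, which has finite VC dimension. By Theorem~\ref{thm:vc}, for every $\alpha>0$ there are points $\xi_1,\dots,\xi_N$ such that the point model $g_j(\theta)=G_\theta(\xi_j)$ is within discrepancy $\alpha$ of the distribution of $G_\theta(\xi)$, for all $\theta$ simultaneously. Improving this approximation increases $M$ but not $p$.

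\subsection{Privately Estimating the Tukey Median}

\begin{theorem}[Restatement of Theorem~\ref{thm:intro-center}]\label{thm:center}
Fix a $(p,M)$-point model in $\R^d$ and $\gamma\in(0,1)$, and let $\alpha=\gamma/(90d(p+1))$. There are an $(\eps,\delta)$-differentially private algorithm and a value
\[
n_{\min}=\tilde O\Big(\frac{d^{3.5}(p+1)^2\log^*M}{\eps\gamma^2}\Big)
\]
with the following property. If $S\in(\R^d)^n$, $n\ge n_{\min}$ and $\disc(S,P_\theta)\le\alpha$ for some $\theta$, then with probability at least $1-2\beta$ the output satisfies $TD_S(\hat x)\ge\max_xTD_S(x)-\gamma$.
\end{theorem}
\begin{proof}
Let $Q(S,\cdot)=TD_S$ and $F_\theta=TD_{P_\theta}$. We verify the requirements of Theorem~\ref{thm:main} in convex mode.
\begin{enumerate}
\item \textbf{Model:} We have $F_\theta(x)\ge v$ exactly when, for every $u\neq0$, at least $vN$ indices $j$ satisfy $\langle u,g_j(\theta)-x\rangle\ge0$. Each of these $N$ conditions on $(\theta,u,x)$ has moderate size. The counting condition is a Boolean combination of them and of $N+1$ linear inequalities in $v$. Eliminating $u$ shows that $\set{F_\theta}$ is a model with $p$ real parameters and moderate size. By assumption, $Q(S,\cdot)$ is within $\alpha$ of one of its members.
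\item \textbf{Approximation by a random subset:} Halfspaces have VC dimension $d+1$. By Theorem~\ref{thm:vc}, $(S,Q)$ is $(\alpha,\beta/t,m)$-approximated with $m=\tilde O(d/\alpha^2)$.
\item \textbf{Concavity:} Tukey depth is quasi-concave.
\end{enumerate}
The error is $90d(p+1)\alpha=\gamma$. The sample size is $tm$, where $t=\tilde O(\sqrt d\log^*M/\eps)$.
\end{proof}

Every large dataset over a finite grid $\cX^d$ is within discrepancy $\alpha$ of one of finitely many $N$-point sets in $\cX^d$, where $N=\tilde O(d/\alpha^2)$. Taking $p=0$ and $\gamma=\Theta(1/d)$ therefore gives the bound $\tilde O(d^{5.5}\log^*|\cX|)$ of~\cite{NTY25}.

For a class $\cS$ of datasets in $\R^d$, define its \emph{$p$-parameter width}
\[
w_p(\cS)=\inf\ \sup_{S\in\cS}\ \inf_\theta\ \disc(S,P_\theta),
\]
where the outer infimum is over all point models with $p$ real parameters and any finite size.

\begin{corollary}\label{cor:threshold}
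Suppose that $\liminf_{p\to\infty}p\cdot w_p(\cS)=0$. Then for all $\gamma,\eps,\beta\in(0,1)$ and all sufficiently large $n$, there is an $(\eps,1/(50n^2))$-differentially private algorithm that, for every $S\in\cS$ of size $n$, finds a point of depth within $\gamma$ of the maximum with probability at least $1-\beta$.

The class of all datasets in $\R$ has $w_p\le1/p$. For this class, with $\gamma<1/2$, $\eps=1/8$ and $\beta=1/4$, no such algorithm exists for any $n$.
\end{corollary}
\begin{proof}
Choose $p$ with $w_p(\cS)<\gamma/(90d(p+1))$, and a point model that witnesses this inequality. Apply Theorem~\ref{thm:center} with $\beta/2$ in place of $\beta$. Its sample size is polylogarithmic in $1/\delta$, so it is at most $n$ when $\delta=1/(50n^2)$ and $n$ is large. On the line, $TD_S=Q_{IP}(S,\cdot)$, and the second statement follows from Theorem~\ref{thm:lower} and its proof.
\end{proof}

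\section{Private Learning and Estimation over the Reals}

\subsection{Privately Learning Halfspaces}

For $w\in\R^{d+1}$, let $h_w(x)=1$ if $\langle w,(x,1)\rangle\ge0$, and $h_w(x)=-1$ otherwise. For a distribution $P$ on $\R^d\times\set{\pm1}$, let $\mathrm{err}_P(w)=\Pr_{(x,y)\sim P}[h_w(x)\neq y]$. A \emph{labeled} point model is a point model whose points lie in $\R^d\times\set{\pm1}$.

\begin{theorem}\label{thm:halfspaces}
Fix a labeled $(p,M)$-point model and $\gamma\in(0,1)$, and let $\alpha=\gamma/(90(d+1)(p+1))$. There is an $(\eps,\delta)$-differentially private algorithm that uses $\tilde O\big(\poly(p,d)\log M/(\eps\gamma^2)\big)$ examples and has the following guarantee. Suppose that the examples are drawn i.i.d.\ from a distribution $P$ with $\norm{\mathrm{err}_P-\mathrm{err}_{P_\theta}}\le\alpha/2$ for some $\theta$. Then with probability at least $1-3\beta$, the output $\hat w$ satisfies $\mathrm{err}_P(\hat w)\le\inf_w\mathrm{err}_P(w)+2\gamma$.
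\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:main} in general mode on $\R^{d+1}$, with $Q(S,w)=1-\mathrm{err}_S(w)$ and $F_\theta(w)=1-\mathrm{err}_{P_\theta}(w)$. The relation $F_\theta(w)\ge v$ is a Boolean combination of linear inequalities in $v$ and of the $N$ conditions that $h_w$ classifies $g_j(\theta)$ correctly. So this model has $p$ real parameters and moderate size.

The error sets of halfspaces have VC dimension $O(d)$. By Theorem~\ref{thm:vc}, some $m=\tilde O(d/\alpha^2)$ ensures two things. First, the sample satisfies $\norm{\mathrm{err}_S-\mathrm{err}_P}\le\alpha/2$ with probability at least $1-\beta$, and in that case $Q(S,\cdot)$ is within $\alpha$ of the model. Second, $(S,Q)$ is $(\alpha,\beta/t,m)$-approximated. Thus with probability at least $1-3\beta$, the output has empirical error within $\gamma$ of the best halfspace, and true error within $\gamma+\alpha\le2\gamma$ of the best halfspace.
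\end{proof}

\subsection{Privately Estimating a Parameter}

Theorem~\ref{thm:aggregate} can also be used without an objective. In the next statement, the pseudometric needs to be semialgebraic at only one scale, and it may take the value $\infty$.

\begin{theorem}\label{thm:estimation}
Let $p\ge1$, let $\rho$ be a pseudometric on $\Theta\subseteq\R^p$, and suppose that $\set{(\theta,\theta')\in\Theta^2:\rho(\theta,\theta')\le\alpha}$ has size at most $M$. Let $\hat\theta$ be any $\Theta$-valued estimator on $m$ samples. There is an $(\eps,\delta)$-differentially private estimator $\tilde\theta$ on $tm$ samples, with $t=\tilde O(p^{O(1)}\log M/\eps)$, such that for every data distribution and every $\theta^*\in\Theta$,
\[
\Pr\big[\rho(\hat\theta,\theta^*)\le\alpha\big]\ge1-\beta'\quad\Longrightarrow\quad\Pr\big[\rho(\tilde\theta,\theta^*)\le(4p^2+10p)\alpha\big]\ge1-\beta-t\beta' .
\]
\end{theorem}
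\begin{proof}
Let $B_r(\theta)\subseteq\Theta$ be the set of points that can be reached from $\theta$ in $r$ steps, each of $\rho$-length at most $\alpha$. In particular, $B_0(\theta)=\set\theta$. For $r\le K=p(4p+10)$, this set is defined by one existential block with at most $Kp$ variables. So $B$ is a ladder of moderate size in $\R^p$. Two parameters at distance at most $\alpha$ are close for this ladder.

Run $\hat\theta$ on $t$ disjoint blocks of $m$ samples and apply $\Aggregate$ to the results, replacing an output outside $\Theta$ by a fixed element of $\Theta$. One sample affects one block, which gives privacy. With probability at least $1-t\beta'$, all the estimates are close to $\theta^*$. In that case, by Theorem~\ref{thm:aggregate}, the output is in $B_K(\theta^*)$ with probability at least $1-\beta$. The triangle inequality bounds its distance from $\theta^*$ by $K\alpha$.
\end{proof}

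The hypothesis holds with $\log M=\poly(p)$, for example, for the relative spectral distance $\inf\set{s\ge0:e^{-s}\Sigma\preceq\Sigma'\preceq e^s\Sigma}$ between possibly singular covariance matrices. It also holds for the Hausdorff distance between polytopes with a given number of vertices. In both cases it follows directly from Fact~\ref{fact:qe}.

\end{document}
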